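\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Null-controllability for Kato class potentials]{Null-controllability from thick sets for Schr\"odinger
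semigroups with Kato class potentials in dimension at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dimension $d\le3$ we prove a spectral inequality on thick sets for $-\Delta+V$ whenever $V$ is a real function or
measure such that $\abs{V}$ is form-bounded with relative bound below a universal constant. This covers the whole Kato
class. The inequality has the optimal order in the energy, and it holds on $\R^d$ and uniformly on large cubes with
Dirichlet boundary conditions. For these potentials, the Schr\"odinger semigroup on $\R^d$ is null-controllable if and
only if the control set is thick, and also if and only if the control costs stay bounded along an exhaustion by cubes.
In higher dimensions we obtain the same conclusions for many-body potentials whose terms are uniformly locally in
$L^q(\R^3)$ with $q>3/2$.
\end{abstract}

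\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be open. Let $V$ be a real Radon measure on $\R^d$, for instance a locally integrable function,
such that
\begin{equation}\label{eq:form}
 \int\abs{f}^2\,\dd\abs{V}\le\beta\norm{\nabla f}^2+b\norm{f}^2\quad\text{ for all }\quad f\in C_c^\infty(\R^d)
\end{equation}
with some $\beta\in(0,1)$ and $b\ge0$. Here and below, $\norm{\,\cdot\,}$ is the $L^2$-norm, and $\norm{\,\cdot\,}_D$ is
the norm of $L^2(D)$. The form $h[f]=\norm{\nabla f}^2+\int\abs{f}^2\,\dd V$ extends from $C_c^\infty(\Omega)$ to a
closed form on $H_0^1(\Omega)$. It defines the Dirichlet Schr\"odinger operator $H_\Omega=-\Delta+V\ge-b$.

For a measurable set $S\subset\R^d$ and $T>0$ we study the system
\begin{equation}\label{eq:system}
 \partial_tu(t)+H_\Omega u(t)=\chi_{S\cap\Omega}f(t)\quad\text{ for }\quad0<t<T,\quad u(0)=u_0.
\end{equation}
It is \emph{null-controllable in time $T$} if every $u_0\in L^2(\Omega)$ can be steered to $u(T)=0$ by some
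$f\in L^2((0,T),L^2(\Omega))$. The \emph{control cost} $C_T(\Omega)$ is the smallest constant for which this is possible
with $\norm{f}\le C_T(\Omega)\norm{u_0}$, and it is infinite if the system is not null-controllable. By duality, it is
also the best constant in
\begin{equation}\label{eq:obs}
 \norm{\ee^{-TH_\Omega}v_0}^2\le C_T(\Omega)^2\int_0^T\norm{\ee^{-tH_\Omega}v_0}_{S\cap\Omega}^2\,\dd t,
 \quad v_0\in L^2(\Omega).
\end{equation}

Seelmann and Veseli\'c~\cite{SV18} showed that a uniform bound on the control cost on the cubes
$\Lambda_L=(-L/2,L/2)^d$ passes to $\R^d$. Their theorem covers the \emph{Kato class}, the standard class of potentials
in the theory of Schr\"odinger semigroups~\cite{AS82,Sim82}. For $d=3$ this class is defined by
\begin{equation*}
 \lim_{r\searrow0}\,\sup_x\int_{\abs{x-y}<r}\frac{\dd\abs{V}(y)}{\abs{x-y}}=0.
\end{equation*}
For $d=2$ the kernel is replaced by $-\ln\abs{x-y}$, and for $d=1$ one requires $\sup_x\abs{V}([x,x+1])<\infty$. In the
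applications in~\cite{SV18}, however, the uniform bound is available only for bounded potentials. The missing ingredient
is a scale-free spectral inequality. We prove it for the whole Kato class, and for a considerably larger class, in
dimension at most three.

\subsection{The main results}

For $\gamma\in(0,1]$ and $a>0$, the set $S$ is called \emph{$(\gamma,a)$-thick} if
$\abs{S\cap(x+[0,a]^d)}\ge\gamma a^d$ for all $x\in\R^d$. It is \emph{thick} if this holds for some $\gamma$ and $a$.

\begin{theorem}\label{thm:main}
 There are universal constants $\beta_0\in(0,1)$ and $K>0$ with the following property. Let $d\le3$, let $V$
 satisfy~\eqref{eq:form} with $\beta=\beta_0$, let $S$ be $(\gamma,a)$-thick, and let $\Omega=\R^d$ or
 $\Omega=\Lambda_L$ with $L\ge a$. Then, for all $E\ge0$ and all $\phi\in\Ran\chi_{(-\infty,E]}(H_\Omega)$,
 \begin{equation*}
  \norm{\phi}_\Omega\le\exp\bigl(K\gamma^{-5}(1+a^2b+a\sqrt E)\bigr)\norm{\phi}_{S\cap\Omega}.
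 \end{equation*}
\end{theorem}

Every function or measure in the Kato class satisfies~\eqref{eq:form} for each $\beta>0$ with a suitable $b$,
see~\cite{AS82,SV96}. Theorem~\ref{thm:main} therefore puts no restriction on the size of such a potential. Examples are
periodic arrays of $\delta$-interactions on Lipschitz hypersurfaces, and all periodic, locally integrable functions of
one coordinate. The latter need not lie in $L^q_{\mathrm{loc}}$ for any $q>1$. Beyond the Kato class, the theorem covers
$L^{3/2}(\R^3)+L^\infty(\R^3)$ and small multiples of $\abs{x}^{-2}$ on $\R^3$.

The same method applies to many-body operators, provided that the interactions are subcritical.

\begin{theorem}\label{thm:manybody}
 Let $d\ge3$ and $V=\sum_{k=1}^mV_k\circ\pi_k$, where the $\pi_k\colon\R^d\to\R^3$ are linear and surjective and the
 $V_k\colon\R^3\to\R$ satisfy $\sup_x\norm{V_k}_{L^q(B(x,1))}<\infty$ for some $q>3/2$. Let $S$ be $(\gamma,a)$-thick.
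 Then there is $K'=K'(V,\gamma,a)$ such that
 \begin{equation*}
  \norm{\phi}_\Omega\le\ee^{K'(1+\sqrt E)}\norm{\phi}_{S\cap\Omega}
 \end{equation*}
 for $\Omega=\R^d$ or $\Omega=\Lambda_L$ with $L\ge a$, all $E\ge0$, and all
 $\phi\in\Ran\chi_{(-\infty,E]}(H_\Omega)$.
\end{theorem}

For $V=0$ on $\R^d$, the spectral inequality on thick sets is due to Kovrijkine~\cite{Kov01}. It led to the
characterization of null-controllability by thickness in~\cite{EV18,WWZZ19}. Bounded potentials were treated for
equidistributed balls in~\cite{NTTV18}, and for thick sets by Le~Balc'h and Martin~\cite{LBM24}, who built
on~\cite{LM18,BM23}.

For singular potentials, the scale-free inequality of~\cite{DRST23} holds on equidistributed balls and requires that
$V^2$, rather than $\abs{V}$, is form-bounded. Le~Balc'h and Thabouti~\cite{LBT26} obtain a spectral inequality and
null-controllability on bounded domains for $V\in L^q$ with $q>(d+1)/2$. Malinnikova and Zhu~\cite{MZ26} study doubling
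and propagation of smallness for the equation $\Delta u=Vu$ with $V\in L^q$, $q>d/2$.

For this stationary equation, unique continuation in dimension at most three was proved by Sawyer~\cite{Saw84} for the
Kato class, and by Chanillo and Sawyer~\cite{CS90} for small form bounds. For many-body operators with $q>2$,
see~\cite{Gar20}. A spectral inequality, however, leads to an equation in $d+1$ variables, and Sawyer's kernel estimate
fails in four variables. To our knowledge, null-controllability for general Kato class potentials in $d=2,3$ is new even
when $S$ is a periodic union of balls.

\begin{remark}
 The order $\sqrt E$ in the exponent cannot be lowered, already for $V=0$; see~\cite{Kov01}. Our dependence on $\gamma$,
 on the other hand, is weaker than the logarithmic one known in that case. In contrast to~\cite{SV18}, we restrict both
 the positive and the negative part of $V$, and we have no magnetic potential. We make no claim for general Kato class
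 potentials in dimension $d\ge4$.
\end{remark}

Section~\ref{sec:applications} contains the consequences for the control problem. In Section~\ref{sec:carleman} we show
that a classical Carleman estimate in $d+1$ variables survives the addition of $V$. The key is a pointwise bound for a
family of Green functions on $\R^3$, which is uniform in a complex energy. This Carleman estimate controls only finitely
many scales at a time. Section~\ref{sec:smallness} shows that this is enough to propagate smallness from measurable
sets, and it completes the proofs of the theorems. Appendix~\ref{sec:bessel} contains a bound on a series of Bessel
functions.

\section{Applications}\label{sec:applications}

\subsection{Scale-free bounds on the control cost}

We use the following special case of the Lebeau--Robbiano method.

\begin{proposition}[{\cite[Section~2]{NTTV20}}]\label{prop:LR}
 There is a universal constant $C$ with the following property. Let $A\ge0$ be self-adjoint, $\norm{B}\le1$, $d_0\ge1$,
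 and $d_1\ge0$. Suppose that $\norm{\phi}\le d_0\ee^{d_1\sqrt E}\norm{B\phi}$ for all $E\ge0$ and
 $\phi\in\Ran\chi_{(-\infty,E]}(A)$. Then, for all $T>0$ and all $v_0$,
 \begin{equation*}
  \norm{\ee^{-TA}v_0}^2\le\frac{Cd_0^C}{T}\ee^{Cd_1^2/T}\int_0^T\norm{B\ee^{-tA}v_0}^2\,\dd t.
 \end{equation*}
\end{proposition}

With $A=H_\Omega+b$ and $B=\chi_{S\cap\Omega}$ we obtain the next result.

\begin{corollary}\label{cor:cost}
 In the situation of Theorem~\ref{thm:main}, the system~\eqref{eq:system} is null-controllable in every time $T>0$, and
 \begin{equation*}
  C_T(\Omega)\le\frac1{\sqrt T}\exp\Bigl(C\gamma^{-10}\Bigl(1+a^2b+\frac{a^2}T\Bigr)+bT\Bigr)
 \end{equation*}
 with a universal constant $C$. In the situation of Theorem~\ref{thm:manybody}, one has
 $C_T(\Omega)\le\ee^{C'(T+1/T)}$ with $C'=C'(V,\gamma,a)$.
\end{corollary}

\subsection{A converse to the exhaustion theorem}

For our potentials, the sufficient condition of~\cite{SV18} turns out to be necessary as well, and it does not depend on
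$V$.

\begin{corollary}
 Let $d$ and $V$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:manybody}. Let $S\subset\R^d$ be measurable, $T>0$,
 and $L_n\nearrow\infty$. Then the following are equivalent:
 \begin{enumerate}
  \item $S$ is thick;
  \item the system~\eqref{eq:system} on $\Omega=\R^d$ is null-controllable in time $T$;
  \item $\limsup_{n\to\infty}C_T(\Lambda_{L_n})<\infty$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 By Corollary~\ref{cor:cost}, (a) implies (b) and (c).

 Suppose that $S$ is not thick. Then, for every $j\in\N$, there is a cube $Q_j=x_j+\Lambda_{2j}$ with
 $\abs{S\cap Q_j}\le1/j$. Let $\Omega\supset Q_j$ be open. Fix $\eta\in C_c^\infty(B(0,1))$ with $\norm{\eta}=1$, and
 put $v_0=\eta(\cdot-x_j)$ and $v(t)=\ee^{-tH_\Omega}v_0$ for $0\le t\le T$. The following constants do not depend on $j$
 and $\Omega$.

 Jensen's inequality for the spectral measure gives $\norm{v(T)}\ge\ee^{-Th[v_0]}\ge c>0$. By~\eqref{eq:form} and the
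 spectral theorem, $v(t)$ is bounded in $H^1_0(\Omega)$, hence in $L^p$ for some $p>2$. Therefore,
 $\norm{v(t)}_{S\cap Q_j}\le Cj^{1/p-1/2}$. Finally, with $\psi=\min(\abs{x-x_j},j)$ one has
 \begin{equation*}
  \partial_t\norm{\ee^\psi v}^2=-2h[\ee^\psi v]+2\norm{\abs{\nabla\psi}\ee^\psi v}^2\le2(b+1)\norm{\ee^\psi v}^2,
 \end{equation*}
 so that $\norm{v(t)}_{\Omega\setminus Q_j}\le C\ee^{-j}$. Now~\eqref{eq:obs} shows that
 $C_T(\Omega)\ge c'j^{1/2-1/p}$ whenever $\Omega\supset Q_j$. Thus, (b) and (c) both fail.
\end{proof}

\section{Perturbation of Carleman estimates}\label{sec:carleman}

From now on, $C$ and $c$ denote positive constants that depend only on the dimension, unless stated otherwise. Cubes are
parallel to the axes, and $tD$ is the cube concentric with $D$ whose side is $t$ times as long.

We begin with Green functions of Faddeev type. Uniform estimates for such operators between Lebesgue spaces go back
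to~\cite{KRS87}. Here we need a pointwise bound. We derive it from a closed formula in terms of Lommel's functions of two
variables, cf.~\cite[Section~16.5]{Wat44}.

\begin{lemma}\label{lem:green}
 Let $\zeta\in\R^3$ and $\kappa\in\C$ with $\Re\kappa>0$. The convolution kernel $G$ of the Fourier multiplier
 $\bigl((\xi+\ii\zeta)\cdot(\xi+\ii\zeta)+\kappa^2\bigr)^{-1}$ on $\R^3$ satisfies $\abs{G(x)}\le C/\abs{x}$ with a
 universal constant $C$.
\end{lemma}

\begin{proof}
 We may assume that $\zeta=(\nu,0,0)$ with $\nu\ge0$. Write $x=(x_1,x')$, $r=\abs{x}$, and $\rho=\abs{x'}>0$. If
 $\nu\le\Re\kappa$, then $G=\ee^{\nu x_1-\kappa r}/(4\pi r)$, and the claim is clear. So let $\nu>\Re\kappa$.

 For $\eta=\abs{\xi'}$ put $p=\sqrt{\eta^2+\kappa^2}$ with $\Re p>0$. Since $\dd p/\dd\eta=\eta/p$, the function $\Re p$
 increases strictly from $\Re\kappa$ to $\infty$. Let $\eta_*$ and $p_*$ be the values at which $\Re p=\nu$. The symbol
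 $((\xi_1+\ii\nu)^2+p^2)^{-1}$ is locally integrable, and its inverse Fourier transform in $\xi_1$ is
 \begin{equation*}
  \frac{\ee^{\nu x_1}}{2p}\bigl(\ee^{-p\abs{x_1}}-\chi_{\{\eta<\eta_*\}}\ee^{-px_1}\bigr).
 \end{equation*}
 Inverting also in $\xi'$, we find
 \begin{equation}\label{eq:faddeev}
  4\pi\ee^{-\nu x_1}G(x)=\frac{\ee^{-\kappa r}}r-\int_\kappa^{p_*}\ee^{-px_1}J_0(\eta\rho)\,\dd p,
 \end{equation}
 where $J_n$ denotes the Bessel function of order $n$.

 To evaluate the integral, define for $A,B\in\C$
 \begin{equation*}
  F_n(A,B)=\sum_{\substack{j,m\ge0\\j-m=n}}\frac{A^jB^m}{j!\,m!},\qquad\Psi=\frac12F_0+\sum_{n\ge1}F_n.
 \end{equation*}
 From $\partial_AF_n=F_{n-1}$ and $\partial_BF_n=F_{n+1}$ we get
 \begin{equation*}
  \partial_A\Psi=\Psi+\tfrac12(F_0+F_{-1}),\qquad\partial_B\Psi=\Psi-\tfrac12(F_0+F_1).
 \end{equation*}
 Moreover, $F_1=A\,g(AB)$ and $F_{-1}=B\,g(AB)$ with an entire function $g$. Now set
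 \begin{equation*}
  A_\pm=-\tfrac12(r-x_1)(p\pm\kappa),\quad B_\pm=\tfrac12(r+x_1)(p\mp\kappa),\quad\Psi_\pm=\Psi(A_\pm,B_\pm).
 \end{equation*}
 Then $A_\pm B_\pm=-\eta^2\rho^2/4$, so that $F_0(A_\pm,B_\pm)=J_0(\eta\rho)$. The chain rule gives
 \begin{equation*}
  \partial_p\Psi_\pm=x_1\Psi_\pm-\frac r2J_0(\eta\rho)\pm\frac{\kappa\rho^2}4\,g\Bigl(-\frac{\eta^2\rho^2}4\Bigr).
 \end{equation*}
 Hence, $\ee^{-px_1}(\Psi_++\Psi_-)$ has the derivative $-r\ee^{-px_1}J_0(\eta\rho)$. At $p=\kappa$ one has $B_+=A_-=0$,
 and therefore $\Psi_++\Psi_-=\ee^{-\kappa(r-x_1)}$. Thus,~\eqref{eq:faddeev} becomes
 \begin{equation*}
  G(x)=\frac{\ee^{(\nu-p_*)x_1}}{4\pi r}\,(\Psi_++\Psi_-)\big|_{p=p_*}.
 \end{equation*}

 The exponential factor has modulus one, so it remains to bound $\Psi(A,B)$ for $(A,B)=(A_\pm,B_\pm)$ at $p=p_*$. Put
 $y=\eta_*\rho$, and write $A=zy/2$ and $B=-y/(2z)$. Then $\Re z\le0$, because $\Re p_*>\Re\kappa$, and
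 $F_n(A,B)=z^nJ_n(y)$. If $\abs{z}\le1$, the bound follows from Lemma~\ref{lem:bessel}. If $\abs{z}>1$, we use
 $\Psi(A,B)=\ee^{A+B}-\Psi(B,A)$. The last term is bounded by Lemma~\ref{lem:bessel} with $-1/z$ in place of $z$, and
 $\Re(A+B)=\frac y2(1-\abs{z}^{-2})\Re z\le0$.
\end{proof}

We now work in $\R^{d+1}$, with points $X=(x,s)$. Functions on $\R^d$ are regarded as independent of $s$. For
$Z\in\R^{d+1}$ we set
\begin{equation*}
 L_Z=-\ee^{Z\cdot X}\Delta\,\ee^{-Z\cdot X}=-\Delta+2Z\cdot\nabla-\abs{Z}^2.
\end{equation*}
The following hypothesis collects all that we need to know about the potential. It is assumed to be bounded, but no
constant will depend on $\norm{V}_\infty$. Singular potentials are reached by approximation at the end.

\begin{hypothesis}\label{hyp}
 Let $d\ge3$, $\beta\in(0,1]$, and $b\ge0$. Let $V\in L^\infty(\R^d)$ be real-valued with
 $\int V\abs{f}^2\ge-\frac12\norm{\nabla f}^2$ for all $f\in H^1(\R^d)$, and put $w=\abs{V}^{1/2}$. For every cube
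 $D\subset\R^{d+1}$ of side $\delta\le1$ and every $Z$ with $\delta^{-1}\le\abs{Z}\le\delta^{-3}$, assume the following
 with $\eps=\abs{Z}/\delta$ and $\theta=\beta+b\delta^2$.
 \begin{enumerate}
  \item For all $f\in H^2(2D)$,
  \begin{equation*}
   \norm{wf}_D\le\theta^{1/2}\bigl(\eps^{1/2}\norm{f}_{2D}+\eps^{-1/2}\norm{L_Zf}_{2D}\bigr).
  \end{equation*}
  \item For every $g\in L^2(D)$ there is $f\in H^2(\R^{d+1})$, supported in $2D$, with
  \begin{equation*}
   \norm{wf}\le\theta\norm{g}\quad\text{ and }\quad
   \eps^{1/2}\norm{f}+\eps^{-1/2}\norm{L_Zf-wg}\le\theta^{1/2}\norm{g}.
  \end{equation*}
 \end{enumerate}
\end{hypothesis}

Hypothesis~\ref{hyp} is invariant under translations. For $\ell\le1$, it passes from $V$ to $\ell^2V(\ell\,\cdot)$ with
$b$ replaced by $b\ell^2$.

\begin{lemma}\label{lem:local}
 Let $d\ge3$ and $V\in L^\infty(\R^d)$. Let $D\subset\R^{d+1}$ be a cube of side $\delta$, and let $\abs{Z}\delta\ge1$.
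 Suppose that $\abs{V}\le\sum_kW_k\circ\pi_k$ on $2D$, with finitely many linear maps $\pi_k\colon\R^d\to\R^3$ such that
 $\pi_k\pi_k^*=I$ and bounded functions $W_k\ge0$ such that $\int W_k\abs{f}^2\le\theta_k\norm{\nabla f}^2$ on
 $H^1(\R^3)$. Put $\theta_0=\sum_k\theta_k$.

 Then \textup{(a)} and \textup{(b)} in Hypothesis~\ref{hyp} hold for $D$ and $Z$ with
 $\theta=C\theta_0\ln(2\abs{Z}\delta)$. If $d=3$, they hold with $\theta=C\theta_0$.
\end{lemma}

\begin{proof}
 We replace $w$ by $w\chi_{2D}$. Let $A=-\Delta-\abs{Z}^2$. Its symbol is the real part of that of $L_Z$, so
 $\norm{Af}\le\norm{L_Zf}$.

 The assumption on $W_k$ means that the integral operator on $L^2(\R^3)$ with kernel
 \begin{equation}\label{eq:BS}
  W_k(x)^{1/2}\,(4\pi\abs{x-y})^{-1}\,W_k(y)^{1/2}
 \end{equation}
 has norm at most $\theta_k$. The same then holds for every kernel of smaller modulus. Take the Fourier transform in the
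 variables on which $W_k\circ\pi_k$ does not depend. For $t>0$, this turns $(A-\ii t)^{-1}$ into a family of resolvents
 of the Laplacian on $\R^3$, whose kernels are bounded by $(4\pi\abs{x-y})^{-1}$. As in Kato's theory of smooth
 operators~\cite{Kat66}, we pass to the imaginary part $t(A^2+t^2)^{-1}$. After summation over $k$, this gives
 \begin{equation}\label{eq:smooth}
  \norm{wf}^2\le\theta_0\bigl(t\norm{f}^2+t^{-1}\norm{Af}^2\bigr),\quad f\in H^2(\R^{d+1}),\ t>0.
 \end{equation}

 Let $\chi$ be a smooth cutoff at scale $\delta$ that equals $1$ on $\frac54D$ and is supported in $\frac74D$. By
 integration by parts, the norm of $\nabla f$ on the support of $\nabla\chi$ is at most
 $C(\abs{Z}\norm{f}_{2D\setminus D}+\abs{Z}^{-1}\norm{L_Zf}_{2D\setminus D})$. Therefore,
 \begin{equation}\label{eq:comm}
  \norm{[L_Z,\chi]f}\le C\bigl(\eps\norm{f}_{2D\setminus D}+\norm{L_Zf}_{2D\setminus D}\bigr).
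 \end{equation}
 Applying~\eqref{eq:smooth} to $\chi f$ with $t=\eps$ proves (a) with $\theta=C\theta_0$.

 Let $G_Z$ be the Fourier multiplier whose symbol is the reciprocal of that of $L_Z$. After modulation and scaling, the
 weighted estimate of Sylvester and Uhlmann~\cite{SU87} gives
 \begin{equation*}
  \norm{G_{\pm Z}\varphi}_{2D}\le C\eps^{-1}\norm{\varphi},\quad\varphi\in L^2(2D).
 \end{equation*}
 Together with (a) for $-Z$, this yields $\norm{wG_{-Z}\varphi}_D\le C(\theta_0/\eps)^{1/2}\norm{\varphi}$. By duality,
 \begin{equation*}
  \norm{G_Z(wg)}_{2D}\le C(\theta_0/\eps)^{1/2}\norm{g},\quad g\in L^2(D).
 \end{equation*}
 We take $f=\chi G_Z(wg)$. Since $L_ZG_Z(wg)=wg$ vanishes outside $D$, the second inequality in (b) follows
 from~\eqref{eq:comm} with $\theta=C\theta_0$.

 It remains to estimate $\norm{wf}$. Let first $d=3$. Then we may assume that there is only one term, with $\pi_1=I$.
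 Write $Z=(\zeta,\zeta_0)$ and take the Fourier transform in $s$. At frequency $\sigma\ne0$, the operator $G_Z$ becomes
 the multiplier from Lemma~\ref{lem:green} with $\kappa=\sgn(\sigma)(\sigma+\ii\zeta_0)$. Comparison with~\eqref{eq:BS}
 and Plancherel's theorem give $\norm{wf}\le C\theta_0\norm{g}$.

 For general $d$, put $R=\abs{L_Z}+\eps$. On the level of symbols,
 \begin{equation*}
  R^{-1}\le\int_\eps^\infty\frac{\dd t}{A^2+t^2}\le\int_\eps^{\abs{Z}^2}\frac{\dd t}{A^2+t^2}+2(-\Delta)^{-1}.
 \end{equation*}
 By~\eqref{eq:smooth} and the assumption on the $W_k$, we get
 $\norm{wR^{-1/2}}^2\le\theta':=\theta_0(2+\ln(\abs{Z}\delta))$. Consequently,
 \begin{equation*}
  \norm{R^{1/2}f}\le\norm{R^{-1/2}wg}+\eps^{-1/2}\norm{L_Zf-wg}+\eps^{1/2}\norm{f}\le C\sqrt{\theta'}\norm{g},
 \end{equation*}
 and $\norm{wf}\le\sqrt{\theta'}\norm{R^{1/2}f}\le C\theta'\norm{g}$.
\end{proof}

We now glue these local estimates together. Combining an $L^2$ Carleman estimate with parametrices at the scale
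$\tau^{-1/2}$ is a familiar device in the theory of $L^p$ Carleman estimates, see, e.g.,~\cite{KT01}. We use the radial
weight
\begin{equation*}
 \omega(r)=r^{-1}+r^{-2},\quad r=\abs{X}.
\end{equation*}

\begin{proposition}\label{prop:carleman}
 For every $\alpha\in(0,1]$ there are $\beta_\alpha>0$ and $C_\alpha\ge1$, depending only on $\alpha$ and $d$, with the
 following property. Assume Hypothesis~\ref{hyp} with $\beta\le\beta_\alpha$, and let $\tau\ge C_\alpha(1+b)$. Then
 \begin{equation*}
  \tau^{3/2}\norm{\omega^\tau u}\le C_\alpha\norm{\omega^\tau(-\Delta+V)u}
 \end{equation*}
 for all $u\in H^2(\R^{d+1})$ supported in $\{\alpha/2\le\abs{X}\le16\}$.
\end{proposition}

\begin{proof}
 In this proof, constants may depend on $\alpha$, and $\tau$ is large. Write $\norm{v}_\tau=\norm{\omega^\tau v}$,
 $\eps=\tau^{3/2}$, and $\theta=\beta+b/\tau$.

 As a function of $\ln r$, the phase $\ln\omega$ has a negative first and a positive second derivative. For a radial
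 phase, this is H\"ormander's subellipticity condition. Hence, by~\cite[Theorem~8.3.1]{Hor63},
 \begin{equation}\label{eq:hormander}
  \eps\norm{v}_\tau\le C\norm{\Delta v}_\tau
 \end{equation}
 for all $v\in H^2(\R^{d+1})$ supported in $\{\alpha/4\le\abs{X}\le17\}$.

 Tile $\R^{d+1}$ by cubes of side $\tau^{-1/2}$. Let $D_j$ be those that meet this annulus, let $X_j$ be their centres,
 and put $Z_j=\tau\nabla\ln\omega(X_j)$. Then $\abs{Z_j}$ is comparable to $\tau$, so Hypothesis~\ref{hyp} applies to
 $D_j$ and $Z_j$. By Taylor's formula, $\omega^\tau$ is comparable on $2D_j$ to a constant multiple of
 $\ee^{Z_j\cdot X}$. We apply part (a) to $\ee^{Z_j\cdot X}v$, sum the squares, and use~\eqref{eq:hormander}. For the
 same functions $v$, this gives
 \begin{equation}\label{eq:wv}
  \norm{wv}_\tau\le C(\theta/\eps)^{1/2}\norm{\Delta v}_\tau.
 \end{equation}

 Next, let $f_j$ be the function from part (b) for $g_j=\chi_{D_j}\ee^{Z_j\cdot X}\sgn(V)wu$, and put
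 $u_1=\sum_j\ee^{-Z_j\cdot X}f_j$. Since the cubes $2D_j$ have bounded overlap,
 \begin{equation}\label{eq:parametrix}
  \begin{gathered}
   \norm{wu_1}_\tau\le C\theta\norm{wu}_\tau,\\
   \eps\norm{u_1}_\tau+\norm{\Delta u_1+Vu}_\tau\le C(\theta\eps)^{1/2}\norm{wu}_\tau.
  \end{gathered}
 \end{equation}
 Let $F=(-\Delta+V)u$. The function $v=u+u_1$ is supported in the larger annulus and satisfies
 $-\Delta v=F-(\Delta u_1+Vu)$. From~\eqref{eq:wv} and~\eqref{eq:parametrix} we obtain
 \begin{equation*}
  \norm{wu}_\tau\le\norm{wv}_\tau+\norm{wu_1}_\tau\le C(\theta/\eps)^{1/2}\norm{F}_\tau+C\theta\norm{wu}_\tau.
 \end{equation*}
 If $\beta_\alpha$ is small and $C_\alpha$ is large, then $C\theta\le1/2$, and the last term can be absorbed.
 Now~\eqref{eq:parametrix} shows that $\eps\norm{u_1}_\tau+\norm{\Delta v}_\tau\le C\norm{F}_\tau$, and the claim
 follows from~\eqref{eq:hormander}.
\end{proof}

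\section{Propagation of smallness and proof of Theorems~\ref{thm:main} and~\ref{thm:manybody}}\label{sec:smallness}

Up to and including Proposition~\ref{prop:remez}, we assume Hypothesis~\ref{hyp}. A \emph{solution} is a function
$U\in L^2_{\mathrm{loc}}$ with $\Delta U=VU$ on an open subset of $\R^{d+1}$. It automatically lies in
$H^2_{\mathrm{loc}}$. For a real cutoff function $\eta$ one has
$\norm{\nabla(\eta U)}^2+\int V\abs{\eta U}^2=\norm{U\nabla\eta}^2$. The lower bound on $V$ thus gives the Caccioppoli
inequality
\begin{equation}\label{eq:cacc}
 \norm{\nabla(\eta U)}^2\le2\norm{U\nabla\eta}^2.
\end{equation}

The point of the next lemma is that the coefficient of $N$ does not depend on $\alpha$.

\begin{lemma}\label{lem:doubling}
 Let $\alpha\in(0,1]$, $\beta\le\beta_\alpha$, and $\ell\le1$. Let $U$ be a solution on $B(X,32\ell)$ with
 $\norm{U}_{B(X,32\ell)}\le\ee^N\norm{U}_{B(X,2\ell)}$ for some $N\ge0$. If $\abs{X'-X}\le\ell$,
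 $\alpha\ell\le\rho\le\ell$, and $\rho\le r\le31\ell$, then
 \begin{equation*}
  \norm{U}_{B(X',r)}\le\Bigl(\frac{2r}\rho\Bigr)^{4N+C_\alpha'(1+b\ell^2)}\norm{U}_{B(X',2\rho)},
 \end{equation*}
 where $C'_\alpha$ depends only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
 By scaling and translation, let $\ell=1$ and $X'=0$. Put $\nu(r)=\norm{U}_{B(0,r)}$, so that $\nu(31)\le\ee^N\nu(3)$.
 Choose a cutoff $\eta$ that equals $1$ for radii in $[\rho,8]$ and vanishes for radii outside $[\rho/2,16]$.
 Proposition~\ref{prop:carleman} for $\eta U$ and~\eqref{eq:cacc} give
 \begin{equation}\label{eq:three}
  \omega(r)^\tau\nu(r)\le I_1+I_2\quad\text{ for }\quad\rho\le r\le8,
 \end{equation}
 where $I_1=C''\omega(\rho/2)^\tau\nu(2\rho)$ and $I_2=C''\omega(8)^\tau\nu(31)$ with $C''=C''(\alpha,d)\ge1$.

 Take $\tau=2N+C_\alpha(1+b)+2\ln(2C'')$. Since $\omega(8)/\omega(3)\le\ee^{-1/2}$, we have
 $I_2\le\frac12\omega(3)^\tau\nu(3)$. Hence,~\eqref{eq:three} with $r=3$ implies $I_2\le I_1$. It follows that
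 $\omega(r)^\tau\nu(r)\le2I_1$ for $\rho\le r\le8$. This also holds for $8\le r\le31$, where the left-hand side is at
 most $I_2$. Finally, $\omega(\rho/2)/\omega(r)\le(2r/\rho)^2$ and $2r/\rho\ge2$, which proves the claim.
\end{proof}

Now let $U$ be a solution on $\R^{d+1}$ that is even in $s$, and let $\phi=U(\cdot,0)$. For an open cube $Q\subset\R^d$
with centre $x_Q$ and diameter $\ell=\ell(Q)\le1$, we set $X_Q=(x_Q,0)$ and
\begin{gather*}
 \mu(Q)=\abs{Q}^{-1/2}\norm{\phi}_Q,\qquad M(Q)=\ell^{-(d+1)/2}\norm{U}_{B(X_Q,2\ell)},\\
 N(Q)=\ln\frac{\norm{U}_{B(X_Q,32\ell)}}{\norm{U}_{B(X_Q,2\ell)}},\qquad\lambda(Q)=1+b\ell^2.
\end{gather*}
We always suppose that $\beta\le\beta_{\alpha_1}$ for $\alpha_1=1/(64\sqrt d)$, and that $M(Q)>0$. By
Lemma~\ref{lem:doubling}, the latter property is inherited by all dyadic subcubes of $Q$. The subcubes of
\emph{generation} $k$ are those of diameter $2^{-k}\ell$.

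\begin{lemma}\label{lem:cauchy}
 One has $\ee^{-C(N(Q)+\lambda(Q))}M(Q)\le\mu(Q)\le CM(Q)$.
\end{lemma}

\begin{proof}
 We may assume that $\ell=1$ and $M(Q)=1$. The upper bound follows from the trace theorem and~\eqref{eq:cacc}.

 For the lower bound, we extend the solution across the hyperplane $s=0$ by something small, in the spirit
 of~\cite{ARRV09}. The operator $H=-\Delta+V$ on $L^2(\R^d)$ is nonnegative. Put
 \begin{equation*}
  P(\cdot,s)=\tfrac12\sgn(s)\,\ee^{-\abs{s}\sqrt H}(\chi_Q\phi),\qquad\tilde U=\chi_{\{s>0\}}U-P.
 \end{equation*}
 By the spectral theorem, $(\partial_s^2-H)P=\chi_Q\phi\otimes\delta_0'$. Since $U$ is even, we also have
 $(\partial_s^2+\Delta_x-V)(\chi_{\{s>0\}}U)=\phi\otimes\delta_0'$. Therefore, $\tilde U$ is a solution on $Q\times\R$,
 and in particular on $B=B(X_Q,32\alpha_1)$. Note that $\norm{P}_B\le\frac12\norm{\phi}_Q$.

 Lemma~\ref{lem:doubling} gives $\norm{U}_{B(X_Q,2\alpha_1)}\ge t:=\ee^{-C(N(Q)+\lambda(Q))}$. If
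 $\norm{\phi}_Q\ge t/4$, we are done. Otherwise, $\norm{\tilde U}_{B(X_Q,2\alpha_1)}\ge t/2$ and
 $\norm{\tilde U}_B\le2$. We apply Lemma~\ref{lem:doubling} to $\tilde U$ with $\alpha=\ell=\alpha_1$, $N=\ln(4/t)$,
 $X'=(x_Q,-\alpha_1)$, $\rho=\alpha_1/2$, and $r=3\alpha_1$. Since $\tilde U=-P$ on $B(X',\alpha_1)$, we obtain
 $t/2\le\ee^{C(N(Q)+\lambda(Q))}\norm{\phi}_Q$.
\end{proof}

The idea of showing that the doubling index $N$ drops on most subcubes is due to Logunov and Malinnikova~\cite{LM18}. We
have no monotonicity of $N$ across all scales, so we prove a statement about its mean value instead.

\begin{lemma}\label{lem:mean}
 There are $n\in\N$, $\beta_*\in(0,1]$, and $C_2\ge1$, depending only on $d$, such that the following holds for
 $\beta\le\beta_*$.
 \begin{enumerate}
  \item The mean of $N(Q')$ over the subcubes $Q'$ of $Q$ of generation $n$ is at most $\frac12N(Q)+C_2\lambda(Q)$.
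  \item Each of these subcubes satisfies $\mu(Q')\ge\ee^{-C_2(N(Q)+\lambda(Q))}\mu(Q)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 We first find a single good subcube. Choose a chain $Q=Q_0\supset Q_1\supset\cdots$, with $Q_k$ of generation $k$, along
 which $\mu$ does not decrease. Let $B_k=B(X_{Q_k},2\ell(Q_k))$. Then $B(X_{Q_k},32\ell(Q_k))\subset B_{k-5}$ for
 $k\ge5$. By Lemma~\ref{lem:cauchy}, $M(Q_k)\ge c\mu(Q)\ge\ee^{-C(N(Q)+\lambda(Q))}M(Q)$. Hence, for every $m\in\N$,
 \begin{equation*}
  \sum_{i=1}^mN(Q_{5i})\le\ln\frac{\norm{U}_{B_0}}{\norm{U}_{B_{5m}}}\le C\bigl(N(Q)+\lambda(Q)+m\bigr).
 \end{equation*}
 So every cube $Q$ has a subcube $Q^\sharp$ of generation at most $5m$ with
 \begin{equation}\label{eq:onegood}
  N(Q^\sharp)\le\frac{C_1}mN(Q)+C_1\lambda(Q),
 \end{equation}
 where $C_1$ depends only on $d$.

 Fix $m\ge4\cdot17^2C_1$, then $j\in\N$ with $(1-2^{-5md})^j\le1/68$, and put $n=5mj$ and
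 $\beta_*=\min(1,\beta_{\alpha_1},\beta_{2^{-n}})$. Since $4\ln64<17$, Lemma~\ref{lem:doubling} with $r=32\rho$ shows
 that
 \begin{equation}\label{eq:all}
  N(Q')\le17N(Q)+C\lambda(Q)
 \end{equation}
 for every cube $Q$ and all its subcubes $Q'$ of generation at most $n$.

 Consider the cubes $\hat Q^\sharp$, where $\hat Q$ runs through the subcubes of $Q$ of generations
 $0,5m,\dots,5m(j-1)$. Each of these $j$ generations covers at least the fraction $2^{-5md}$ of what was still
 uncovered. Together they therefore cover $Q$ up to a fraction of at most $1/68$. If a subcube $Q'$ of generation $n$
 lies in some $\hat Q^\sharp$, then~\eqref{eq:all},~\eqref{eq:onegood}, and again~\eqref{eq:all} give
 \begin{equation*}
  N(Q')\le\frac{17^2C_1}mN(Q)+C\lambda(Q)\le\frac14N(Q)+C\lambda(Q).
 \end{equation*}
 For the remaining subcubes we use~\eqref{eq:all}. This proves (a).

 Lemma~\ref{lem:doubling} with $r=3\ell(Q)$ gives $M(Q')\ge\ee^{-C(N(Q)+\lambda(Q))}M(Q)$. Combined with
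 Lemma~\ref{lem:cauchy} and~\eqref{eq:all}, this proves (b).
\end{proof}

\begin{proposition}\label{prop:remez}
 Let $\beta\le\beta_*$, and let $S$ be measurable with $\abs{S\cap Q}\ge\gamma\abs{Q}$, where $\gamma\in(0,1]$. Then
 \begin{equation*}
  \norm{\phi}_Q\le\exp\bigl(C\gamma^{-d-2}(N(Q)+\lambda(Q))\bigr)\norm{\phi}_{S\cap Q}.
 \end{equation*}
\end{proposition}

\begin{proof}
 Let $\P$ be the normalized Lebesgue measure on $Q$, with expectation $\E$. For almost every $x\in Q$, let $Q_k=Q_k(x)$
 be the subcube of generation $nk$ that contains $x$. Put
 \begin{equation*}
  Y_k=1+N(Q_k)+4C_2b\,\ell(Q_k)^2.
 \end{equation*}
 By Lemma~\ref{lem:mean}, with $C_3=C_2+1$,
 \begin{equation}\label{eq:drift}
  \E[Y_{k+1}\mid Q_k]\le\tfrac12Y_k+C_3\quad\text{ and }\quad\mu(Q_{k+1})\ge\ee^{-C_2Y_k}\mu(Q_k).
 \end{equation}

 Denote the mean of $\phi$ over a cube $Q'$ by $\phi_{Q'}$. We call $Q'$ \emph{flat} if
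 $\norm{\phi-\phi_{Q'}}_{Q'}^2\le\frac\gamma{64}\norm{\phi}_{Q'}^2$. In this case $\abs{\phi_{Q'}}\ge\frac34\mu(Q')$,
 and Chebyshev's inequality gives
 \begin{equation}\label{eq:flat}
  \abs{\{x\in Q':\abs{\phi(x)}<\mu(Q')/2\}}\le\frac\gamma4\abs{Q'}.
 \end{equation}
 Let $\sigma$ be the first index $k$ for which $Q_k$ is flat, with $\sigma=\infty$ if there is none.

 Suppose that $Y_k\le4C_3$, and write $\ell=\ell(Q_k)$. For each subcube $Q'$ of $Q_k$ of generation $i$, we apply the
 trace and Poincar\'e inequalities on the $(d+1)$-dimensional cube with base $Q'$. With~\eqref{eq:cacc} and
 Lemma~\ref{lem:cauchy}, we get
 \begin{equation*}
  \sum_{Q'}\norm{\phi-\phi_{Q'}}_{Q'}^2\le C2^{-i}\ell\norm{\nabla U}^2_{B(X_{Q_k},\ell)}
  \le C2^{-i}\ell^dM(Q_k)^2\le C_42^{-i}\norm{\phi}_{Q_k}^2.
 \end{equation*}
 Let $j\ge1$ be minimal with $C_42^{-nj}\le\gamma/64$. Then at least one subcube of $Q_k$ of generation $nj$ is flat.
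 Hence, the numbers $p_k=\P(k<\sigma,\,Y_k\le4C_3)$ satisfy $p_k\le2^{dnj}\,\P(k<\sigma\le k+j)$, and so
 \begin{equation*}
  \sum_{k\ge0}p_k\le j2^{dnj}\le C\gamma^{-d-1}.
 \end{equation*}

 Put $y_k=\E[Y_k\chi_{\{k<\sigma\}}]$. By~\eqref{eq:drift} and Markov's inequality,
 \begin{equation*}
  y_{k+1}\le\tfrac12y_k+C_3\P(k<\sigma)\le\tfrac34y_k+C_3p_k.
 \end{equation*}
 Summing over $k$ gives
 \begin{equation*}
  \E\sum_{k<\sigma}Y_k\le4Y_0+4C_3\sum_{k\ge0}p_k\le C\gamma^{-d-1}Y_0.
 \end{equation*}
 In particular, $\sigma$ is almost surely finite. By Markov's inequality and~\eqref{eq:drift}, we have
 $\mu(Q_\sigma)\ge\exp(-C\gamma^{-d-2}Y_0)\mu(Q)$ outside a set of probability at most $\gamma/4$. The cubes $Q_\sigma$
 partition $Q$ up to a null set. So, by~\eqref{eq:flat}, $\abs{\phi}\ge\mu(Q_\sigma)/2$ outside another such set. Thus,
 \begin{equation*}
  \abs{\phi}\ge\tfrac12\exp(-C\gamma^{-d-2}Y_0)\mu(Q)
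 \end{equation*}
 on a subset of $S\cap Q$ of measure at least $\gamma\abs{Q}/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:manybody}]
 Let $d'=\max(d,3)$. Scaling leaves $\beta$, $a^2b$, and $a^2E$ unchanged, so we may assume that $a=1/(2\sqrt{d'})$. In
 Theorem~\ref{thm:manybody}, a linear change of variables in each $V_k$ allows us to assume that $\pi_k\pi_k^*=I$. By
 the inequalities of H\"older and Sobolev, such a potential satisfies~\eqref{eq:form} with arbitrarily small $\beta$.

 \emph{Step 1: Reduction to bounded potentials.} Let $V^{(j)}$ be the convolution of $V$ with a standard nonnegative
 mollifier of radius $1/j$. This is a bounded function, and it satisfies the assumptions of the respective theorem with
 the same constants. As an operator from $H^1(\R^d)$ to $H^{-1}(\R^d)$, it is an average of translates of $V$, so it
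 converges strongly to $V$. Let $H^{(j)}_\Omega$ be the associated Schr\"odinger operators. Their resolvents at $-b-1$
 are uniformly bounded from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$. By the second resolvent identity,
 $H_\Omega^{(j)}\to H_\Omega$ in the strong resolvent sense.

 Let $g$ be continuous with $g=1$ on $(-\infty,E]$ and $g=0$ on $[E+1,\infty)$. Then
 $g(H^{(j)}_\Omega)\phi\to\phi$ in $L^2(\Omega)$. It therefore suffices to prove the theorems for $V=V^{(j)}$, with
 constants independent of $j$.

 \emph{Step 2: Verification of Hypothesis~\ref{hyp}.} If $\Omega=\Lambda_L$, we replace $V$ by the extension of
 $V|_{\Lambda_L}$ by repeated even reflections in the faces. Every $f\in H^1(\Lambda_L)$ has an extension $\tilde f$ to
 $\R^d$ with $\norm{\tilde f}\le C\norm{f}$ and $\norm{\nabla\tilde f}\le C\norm{f}_{H^1}$, uniformly in $L\ge a$.
 Summing over the reflected copies of $\Lambda_L$, we see that the new potential satisfies~\eqref{eq:form} with the
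 constants $C\beta$ and $b'=C(1+b)$. For $\Omega=\R^d$ no extension is needed, and we use the same constants.

 If $d<3$, we regard $V$ as a function on $\R^3$, which preserves~\eqref{eq:form}. Finally, we add $b'$ to $V$ and put
 $E'=E+b'$. If $C\beta\le1/2$, the lower bound in Hypothesis~\ref{hyp} now holds.

 In the situation of Theorem~\ref{thm:main}, let $B\subset\R^3$ be a ball of radius $2\delta$. A cutoff and Hardy's
 inequality give
 \begin{equation*}
  \int_B\abs{V}\abs{f}^2\le C(\beta_0+b'\delta^2)\norm{\nabla f}^2,\quad f\in H^1(\R^3).
 \end{equation*}
 By Lemma~\ref{lem:local}, Hypothesis~\ref{hyp} holds with the constants $C\beta_0$ and $Cb'$. We fix $\beta_0$ so small
 that $C\beta_0\le\min(\beta_*,1/2)$.

 In the situation of Theorem~\ref{thm:manybody}, a cube of side $2\delta\le2$ meets a bounded number of reflected copies
 of $\Lambda_L$. On each of them, $V$ is the original potential composed with an isometry, plus a constant. By the
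 inequalities of H\"older and Sobolev, Lemma~\ref{lem:local} applies with $\theta_0\le C_V\delta^{2-3/q}$, where $C_V$
 is independent of $L$ and $j$. For a sufficiently large $b''$ we have
 \begin{equation*}
  CC_V\delta^{2-3/q}\ln(2\delta^{-2})\le\beta_*+b''\delta^2\quad\text{ for all }\quad\delta\le1.
 \end{equation*}
 So Hypothesis~\ref{hyp} holds with the constants $\beta_*$ and $b''$.

 \emph{Step 3: Summation over cubes.} Let $\phi\ne0$. Following~\cite{JL99}, we add a variable and put
 $U(\cdot,s)=\cosh(s\sqrt{H_\Omega})\phi$, where $H_\Omega\ge0$ is now the shifted operator. If $\Omega=\Lambda_L$, we
 extend $U$ by repeated odd reflections. If $d<3$, we let it be constant in the additional variables. Then $U$ is a
 solution on $\R^{d'+1}$, it is even in $s$, and $\norm{U(\cdot,s)}_\Omega\le\ee^{\abs{s}\sqrt{E'}}\norm{\phi}_\Omega$.

 Tile $\Omega$ by congruent cubes of side $a'\in[a,2a]$, and take their products with $(0,a')^{d'-d}$. The resulting
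 cubes $Q$ have diameter at most $1$, and $S\times\R^{d'-d}$ has density at least $2^{-d}\gamma$ in each of them. By
 bounded overlap,
 \begin{equation*}
  \sum_Q\norm{U}^2_{B(X_Q,32\ell(Q))}\le R\sum_Q\norm{\phi}_Q^2\quad\text{ with }\quad R=C\ee^{64\sqrt{E'}}.
 \end{equation*}
 As in~\cite{Kov01}, call $Q$ good if $\norm{U}^2_{B(X_Q,32\ell(Q))}<2R\norm{\phi}_Q^2$. The good cubes carry at least
 half of $\sum_Q\norm{\phi}_Q^2$. By the upper bound in Lemma~\ref{lem:cauchy}, they satisfy $M(Q)>0$ and
 $N(Q)\le C(1+\sqrt{E'})$. We apply Proposition~\ref{prop:remez} to each good cube and sum the squares. Since
 $\sqrt{E'}\le\sqrt E+C(1+b)$, both theorems follow.
\end{proof}

\appendix

\section{A bound for Lommel's series}\label{sec:bessel}

The following estimate was used in Lemma~\ref{lem:green}. Its proof is a standard argument for oscillatory singular
integrals.

\begin{lemma}\label{lem:bessel}
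 There is a universal constant $C$ such that
 \begin{equation*}
  \abs[\Big]{\frac12J_0(y)+\sum_{n\ge1}z^nJ_n(y)}\le C\quad\text{ for all }\quad y\in\R,\ \abs{z}\le1.
 \end{equation*}
\end{lemma}

\begin{proof}
 By the maximum principle, it suffices to consider $z=\ee^{\ii t}$. The numbers $J_n(y)$ are the Fourier coefficients of
 $F(t)=\ee^{\ii y\sin t}$. The series therefore equals $\frac12(F(t)+\ii\tilde F(t))$, where $\tilde F$ is the conjugate
 function. With $y_1=y\sin t$ and $y_2=y\cos t$,
 \begin{align*}
  \tilde F(t)&=\frac1{2\pi}\int_0^\pi\bigl(F(t-u)-F(t+u)\bigr)\cot\frac u2\,\dd u\\
  &=-\frac\ii\pi\int_0^\pi\ee^{\ii y_1\cos u}\sin(y_2\sin u)\cot\frac u2\,\dd u.
 \end{align*}
 The contribution of $u\ge\pi/6$ is bounded. On the remaining interval we substitute $v=\sin u$, so that
 $\cot(u/2)\,\dd u=(2/v+O(1))\,\dd v$. It is thus enough to bound
 \begin{equation*}
  \int_0^{1/2}\ee^{\ii y_1\sqrt{1-v^2}}\sin(y_2v)\,\frac{\dd v}v.
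 \end{equation*}

 Put $v_0=\min(1/2,\abs{y_1}^{-1/2})$. On $(0,v_0)$, the exponential differs from $\ee^{\ii y_1}$ by at most
 $\abs{y_1}v^2$. Since the sine integral is bounded, so is this part. On $(v_0,1/2)$, the phases
 $y_1\sqrt{1-v^2}\pm y_2v$ have second derivatives of modulus at least $\abs{y_1}$. If this interval is not empty, van
 der Corput's lemma~\cite[Section~VIII.1]{Ste93} bounds its contribution by $C\abs{y_1}^{-1/2}/v_0=C$.
\end{proof}

\end{document}
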